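\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\title{Sharp small-penalty asymptotics for terminally constrained flow-based generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distribution produced by a pre-trained flow that is steered optimally toward a constraint manifold, as the weight $\eps$ of the control energy tends to zero. Gao, Li and Li showed that every weak limit point is a Wasserstein projection of the reference law up to a constant factor. Qualitatively, we prove that for a $C^{1,1}$ drift the whole family converges, we identify the limit, and we find the optimal factor. Quantitatively, we show that the error is always of order $\eps$ in $W_1$ and at most of order $\eps^{1/p}$ in $W_p$, under tail conditions that allow a Gaussian source. For a compact manifold and a Gaussian source we determine the order of the $W_p$ error in every instance: it is $\eps+m_\eps^{1/p}$, where $m_\eps=O(\eps)$ is the net mass exchanged between connected components. For a connected manifold the laws therefore converge at the linear rate in every $W_p$, $p<\infty$, although the samples may converge only at rate $\eps^{1/p}$ in $L^p$. No convexity or second-order sufficient condition is assumed. Three examples show that the rates and the factor are attained, and that convergence can fail for a $C^{1,\alpha}$ drift with any $\alpha<1$.
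\end{abstract}

\noindent\textbf{Keywords:} Optimal control $\cdot$ Generative modeling $\cdot$ Penalty method $\cdot$ Wasserstein distance $\cdot$ Semiconcavity

\section{Introduction}\label{sec:intro}

Samples drawn from a generative model are often useful only if they satisfy a constraint, such as a discretized physical law or a geometric design requirement. A flow-based model \cite{lipman} produces a sample by solving $\dot X_t=b(X_t,t)$ on $[0,1]$ from a random point $X_0\sim\rho_0$. Its output law $\bar\rho_1$ has no reason to be carried by a given manifold $\M=\{z\in\R^d:h(z)=0\}$, and retraining for each constraint is costly. One therefore corrects the dynamics during sampling, and it becomes important to know which distribution the corrected model generates.

Gao, Li and Li \cite{GLL} choose the correction by solving
\begin{equation}\label{eq:problem}
\inf_a\ \mathbb E\Bigl[H(X_1)+\eps\int_0^1\frac{\lambda_t}{2}|a_t|^2\dd t\Bigr],
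\qquad \dot X_t=b(X_t,t)+a_t,\quad X_0\sim\rho_0,
\end{equation}
where $H=\frac12|h|^2$ and $\lambda$ is a weight schedule with values in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$. Let $\rho_1^\eps$ be the optimal terminal law. Their selection principle \cite[Theorem 2]{GLL} says that any weak limit point $\nu^\star$ of $\rho_1^\eps$, as $\eps\to0$, is supported on $\M$ and satisfies
\begin{equation}\label{eq:GLL}
W_2^2(\bar\rho_1,\nu^\star)\le\kappa^2\,\frac{\overline\lambda}{\underline\lambda}\,\inf_{\supp\nu\subseteq\M}W_2^2(\bar\rho_1,\nu).
\end{equation}
Here $\kappa$ is a condition number of the reference flow. This statement does not say whether a limit exists, what it is, or how fast it is approached. The difficulty is that \eqref{eq:problem} is not convex. Optimal endpoints jump across a cut locus that moves with $\eps$, and they are arbitrarily sensitive to $\eps$ near conjugate points. We have three aims.

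\textbf{The first aim is to identify the limit.} We show that $\rho_1^\eps$ converges in $W_2$ to $\nu^\star=(T_0)_\#\rho_0$, where $T_0(x)$ is the endpoint of the almost surely unique path of least energy from $x$ to $\M$. We also remove the factor $\overline\lambda/\underline\lambda$ from \eqref{eq:GLL}, and prove the resulting bound for each sample and each $\eps$ (Theorem~\ref{thm:limit}).

\textbf{The second and principal aim is to find the order of convergence.} We prove that
\[
c\,\eps\le W_p(\rho_1^\eps,\nu^\star)\le C\eps^{1/p},\qquad 1\le p<\infty,
\]
and that the upper bound holds for entire trajectories and controls (Theorem~\ref{thm:paths}). If $\M$ is compact and $\rho_0$ is, for instance, Gaussian, we close the gap between the two sides (Theorem~\ref{thm:main}):
\[
W_p(\rho_1^\eps,\nu^\star)\asymp\eps+m_\eps^{1/p},
\]
where $m_\eps$ is the total error in the masses assigned to the components of $\M$. The proofs treat $\eps$ as a time variable. In this variable the value function solves a Hamilton--Jacobi equation whose Hamiltonian is Lipschitz uniformly down to $\eps=0$. Together with semiconcavity, this bounds the mass that moves at each location and each length scale.

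\textbf{The third aim is to show that these statements cannot be improved.} We give examples in which the rate $\eps^{1/p}$ is attained and the factor $\kappa^2$ is approached. We also construct, for each $\alpha<1$, a globally Lipschitz $C^{1,\alpha}$ drift for which $\rho_1^\eps$ has no weak limit. Thus our $C^{1,1}$ hypothesis, which is stronger than the Lipschitz hypothesis stated in \cite[Assumption 1]{GLL}, is the weakest possible on the H\"older scale.

All results concern the exact solution of \eqref{eq:problem}, not the TOCFlow approximation of \cite{GLL}. The constants in the rates may depend on the dimension.

\subsection{Related Work}

Optimal control is used to guide pre-trained flows in \cite{ocflow,GLL,fmrg,conic}. Huang et al.\ \cite{fmrg} expand the optimal feedback in the opposite regime, where control is expensive. Khalafi et al.\ \cite{conic} impose hard terminal constraints and bound the errors caused by discretization, horizon truncation and inexact optimization, the last two under affine and convex structure. For the terminal law of \eqref{eq:problem} as $\eps\to0$, we know of no result beyond \eqref{eq:GLL}.

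The $O(\eps)$ error of the quadratic penalty method at a nondegenerate minimizer is classical \cite{polyak}. It is a local statement, and it is not uniform in the initial point, so it cannot simply be integrated against $\rho_0$. Rates for the passage from soft to hard terminal constraints have been obtained for Schr\"odinger bridges by Ma, Tan and Xu \cite{MTX}, for diffusive mean-field control under a source condition by Boutayeb and Missaoui \cite{BM}, and for the heat equation by Kwon \cite{kwon}. In those problems the terminal law or state is prescribed. Here only its support is prescribed, and the law is selected by a nonconvex minimization.

For $b=0$, the map $T_0$ is the nearest-point projection. Chazal, Cohen-Steiner and M\'erigot \cite{CCM} proved that such projections are $\frac12$-H\"older in $L^1$ under Hausdorff perturbations of the set. Related H\"older estimates for gradients of convex functions and their push-forwards are in \cite{DM,CDM}. Our linear rates use the particular structure of the penalty perturbation.

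Several ingredients below are borrowed. Semiconcavity and almost everywhere uniqueness of optimal paths are standard \cite{CS,FF}, and the convergence part of Theorem~\ref{thm:limit} is an application of that theory. The terminal co-moving frame is taken from \cite{GLL}. The principle that a spatial $BV$ bound gives $L^1$-Lipschitz dependence on time comes from conservation laws \cite{dafermos}, and we combine it with Minty's parametrization of a monotone graph \cite{minty}. The comparison of $W_p$ with a dual Sobolev norm is due to Peyre \cite{peyre} and Ledoux \cite{ledoux}, and we sum over scales by Carleson's embedding argument \cite[Chapter II]{stein}. The Lipschitz continuity of the distance to the cut locus \cite{IT,LN} suggested Theorem~\ref{thm:main}, but is not used in its proof.

\subsection{Organization}

Section~\ref{sec:prelim} contains notation and assumptions. Section~\ref{sec:main} states the three theorems and then proves them. Section~\ref{sec:examples} presents the examples.

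\section{Background and preliminaries}\label{sec:prelim}

This section fixes conventions, recalls one transport inequality, and lists the hypotheses on the flow, the constraint and the source.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $D$ for the spatial Jacobian, and $B_R$ for the open ball of radius $R$ about the origin. The positive constants $c,C$ may depend on $b,h,\lambda,\rho_0$ and an exponent $p$, but never on $\eps$. Constants $C_R$ may depend in addition on a radius $R\ge1$. All of them may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$. The surface measure of a submanifold is $\vol$, and $\nabla$ applied to a function on a submanifold is the tangential gradient.

\subsection{Wasserstein distances and dual Sobolev norms}

For measures $\alpha,\beta$ of equal finite mass, $W_p^p(\alpha,\beta)$ is the infimum of $\int|z-z'|^p\dd\gamma$ over the set $\Pi(\alpha,\beta)$ of couplings. We recall the proof of the next lemma because our manifolds are only $C^2$.

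\begin{lemma}[Comparison with a dual Sobolev norm \cite{peyre,ledoux}]\label{lem:sobolev}
Let $N\subset\R^d$ be a compact connected $C^2$ submanifold, $1<p<\infty$ and $q=p/(p-1)$. Let $\alpha,\beta\ll\vol$ be measures on $N$ of equal finite mass. If $|\int\varphi\dd(\alpha-\beta)|\le A\|\nabla\varphi\|_{L^q(\beta)}$ for all Lipschitz $\varphi$, then $W_p(\alpha,\beta)\le pA$.
\end{lemma}

\begin{proof}
Let $d_N$ be the geodesic distance, which dominates the Euclidean one. For Lipschitz $\varphi$ put $\varphi_0=\varphi$ and $\varphi_t(z)=\min_w\{\varphi(w)+d_N(z,w)^p/(pt^{p-1})\}$. This Hopf--Lax function is Lipschitz in $(t,z)$ and satisfies $\partial_t\varphi_t+|\nabla\varphi_t|^q/q\le0$ almost everywhere. Set $\beta_t=(1-t)^p\beta+(1-(1-t)^p)\alpha$ and $u_t=(1-t)^{p-1}\|\nabla\varphi_t\|_{L^q(\beta)}$. Then
\[
\frac{\mathrm d}{\mathrm dt}\int\varphi_t\dd\beta_t\le pAu_t-\frac{u_t^q}{q}\le\frac{(pA)^p}{p}.
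\]
Hence $\int\varphi_1\dd\alpha-\int\varphi\dd\beta\le(pA)^p/p$, and Kantorovich duality gives the claim.
\end{proof}

\subsection{The reference flow and the terminal constraint manifold}

\begin{assumption}[Reference dynamics]\label{ass:flow}
The drift $b$ and its Jacobian $Db$ are continuous on $\R^d\times[0,1]$, $Db$ is bounded, and $Db(\cdot,t)$ is locally Lipschitz, uniformly in $t$. The schedule $\lambda$ is continuous and positive on $[0,1]$. The source $\rho_0$ has a density and a finite second moment.
\end{assumption}

Let $\Phi_{s\to t}$ be the flow of $b$, and put $\Phi=\Phi_{0\to1}$ and $\bar\rho_1=\Phi_\#\rho_0$. By Gr\"onwall's inequality there are $0<c_-\le c_+<\infty$ such that all singular values of $D\Phi_{0\to t}(x)$ lie in $[c_-,c_+]$, for all $x$ and $t$. As in \cite{GLL}, we put $\kappa=(c_+/c_-)^2$ for any such pair.

\begin{assumption}[Regularity of the constraint]\label{ass:h}
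The map $h\in C^2(\R^d;\R^r)$ has $0$ as a regular value, and $\M=h^{-1}(0)$ is nonempty.
\end{assumption}

Thus $\M$ is a $C^2$ submanifold of dimension $k=d-r$ and a closed subset of $\R^d$. If $\sigma_h(z)=\min_{|v|=1}|Dh(z)^\top v|$, then the continuous function $|h|+\sigma_h$ is positive everywhere. Assumptions~\ref{ass:flow} and~\ref{ass:h} are in force throughout Section~\ref{sec:main}. For rates we also need some control at infinity.

\begin{assumption}[Tails]\label{ass:tails}
One of the following holds.
\begin{enumerate}
\item[(a)] The density $\rho_0$ is bounded and has bounded support.
\item[(b)] We have $\rho_0(x)\le Ce^{-c|x|^2}$, the map $Db(\cdot,t)$ is globally Lipschitz uniformly in $t$, and
\[
\|D^2h(z)\|+\bigl(|h(z)|+\sigma_h(z)\bigr)^{-1}\le Ce^{C|z|}.
\]
\end{enumerate}
\end{assumption}

The condition on $h$ in (b) holds for every polynomial map satisfying Assumption~\ref{ass:h}, since continuous semialgebraic functions on $\R^d$ grow at most polynomially.

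\begin{remark}[From balls to the whole space]\label{rem:sum}
In case (b), every constant $C_R$ below satisfies $C_R\le Ce^{CR}$. Indeed, each is obtained by finitely many sums, products, fixed powers and substitutions $R\mapsto CR$ from the following quantities: $R$ itself, the suprema over $B_R$ of $\|Dh\|$, $\|D^2h\|$ and $(|h|+\sigma_h)^{-1}$, and the Gr\"onwall constant in \eqref{eq:gronwall}. In both cases, therefore, $\sum_{R\in\mathbb N}C_R\operatorname{ess\,sup}_{B_R\setminus B_{R-1}}\rho_0<\infty$. For measurable $F\ge0$ and a number $\theta\ge0$ this gives
\begin{equation}\label{eq:sum}
\int_{B_R}F\dd x\le C_R\,\theta\ \text{ for all }R\ge1\qquad\Longrightarrow\qquad\int F\dd\rho_0\le C\theta.
\end{equation}
\end{remark}

\section{The small penalty limit}\label{sec:main}

As in the feedback formulation of \cite{GLL}, the control may depend on the initial point. Problem \eqref{eq:problem} is then solved one initial point at a time. We divide its cost by $\eps$.

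\begin{definition}[Energy, value functions and optimal paths]
The control of a path $X\in H^1([0,1];\R^d)$ is $a_t=\dot X_t-b(X_t,t)$, and its energy is $\E(X)=\int_0^1\frac{\lambda_t}2|a_t|^2\dd t$. Set
\begin{align*}
V_\eps(x)&=\inf\{\E(X)+H(X_1)/\eps:\ X_0=x\}\qquad(\eps>0),\\
V_0(x)&=\inf\{\E(X):\ X_0=x,\ X_1\in\M\},\\
e(x,z)&=\inf\{\E(X):\ X_0=x,\ X_1=z\}.
\end{align*}
For $\eps\ge0$, an \emph{$\eps$-path} from $x$ is a minimizer in the definition of $V_\eps(x)$.
\end{definition}

We state three results: the exact limit (Theorem~\ref{thm:limit}), the rate for trajectories (Theorem~\ref{thm:paths}), and the exact order for terminal laws (Theorem~\ref{thm:main}). For the first, let $\sigma_-(t)$ and $\sigma_+(t)$ be the infimum and the supremum of the singular values of $D\Phi_{t\to1}(x)$ over $x\in\R^d$, and put $I_\pm=\int_0^1\sigma_\pm(t)^2\lambda_t^{-1}\dd t$. The proof is in Section~\ref{sub:limit}.

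\begin{theorem}[Exact limit and optimal selection constant]\label{thm:limit}
Under Assumptions~\ref{ass:flow} and~\ref{ass:h}, for each $\eps\ge0$ and almost every $x$ there is exactly one $\eps$-path $X^\eps(x)$ from $x$. Let $a^\eps(x)$ be its control and $T_\eps(x)$ its endpoint. Then $\rho_1^\eps=(T_\eps)_\#\rho_0$ for $\eps>0$, and $\nu^\star=\rho_1^0\coloneqq(T_0)_\#\rho_0$ has the following properties.
\begin{enumerate}
\item Convergence: As $\eps\to0$, the deviation
\[
G_\eps(x)=\sup_{t\in[0,1]}\bigl(|X_t^\eps(x)-X_t^0(x)|+|a_t^\eps(x)-a_t^0(x)|\bigr)
\]
tends to $0$ in $L^2(\rho_0)$. In particular $W_2(\rho_1^\eps,\nu^\star)\to0$.
\item Exact selection: Among probability measures $\nu$ on $\M$, the measure $\nu^\star$ is the unique minimizer of $\inf_{\gamma\in\Pi(\rho_0,\nu)}\int e\dd\gamma$.
\item Comparison with the Euclidean projection: For every $\eps\ge0$ and almost every $x$,
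\begin{equation}\label{eq:quasi}
|T_\eps(x)-\Phi(x)|^2\le\frac{I_+}{I_-}\dist(\Phi(x),\M)^2,\qquad\text{and}\qquad\frac{I_+}{I_-}\le\kappa^2.
\end{equation}
Hence $W_2^2(\bar\rho_1,\rho_1^\eps)\le\kappa^2\inf_{\supp\nu\subseteq\M}W_2^2(\bar\rho_1,\nu)$ for every $\eps\ge0$.
\end{enumerate}
\end{theorem}

The next theorem makes the convergence quantitative. It allows $\M$ to be noncompact or disconnected, and is proved in Section~\ref{sub:paths}.

\begin{theorem}[Convergence rate of trajectories and controls]\label{thm:paths}
Under Assumptions~\ref{ass:flow}--\ref{ass:tails}, for each $1\le p<\infty$ and all $0<\eps\le1$,
\[
c\,\eps\le W_p(\rho_1^\eps,\nu^\star)\le\|G_\eps\|_{L^p(\rho_0)}\le C\eps^{1/p}.
\]
In particular $W_1(\rho_1^\eps,\nu^\star)\asymp\eps$.
\end{theorem}

The exponent $1/p$ reflects a set of initial points, of mass about $\eps$, whose endpoints jump by a distance of order one. The laws can be much closer than this coupling suggests, because a long jump of a small mass can be replaced by a short displacement of a large mass. Our main theorem says that the only obstruction is an exchange of mass between components.

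Fix a Borel nearest-point map $\pi\colon\R^d\to\M$. If $\M$ is compact, it has finitely many components $\M_1,\dots,\M_n$, and we put
\[
m_\eps=\sum_{l=1}^n\bigl|(\pi_\#\rho_1^\eps)(\M_l)-\nu^\star(\M_l)\bigr|.
\]

\begin{theorem}[Exact order of convergence of the terminal law]\label{thm:main}
Let Assumptions~\ref{ass:flow}--\ref{ass:tails} hold. Suppose that $\M$ is compact and that $\rho_0$ is bounded below by a positive constant on a neighborhood of $\Phi^{-1}(\M)$. Then $m_\eps\le C\eps$, and for each $1\le p<\infty$ and all sufficiently small $\eps>0$,
\begin{equation}\label{eq:main}
c\,\bigl(\eps+m_\eps^{1/p}\bigr)\le W_p(\rho_1^\eps,\nu^\star)\le C\bigl(\eps+m_\eps^{1/p}\bigr).
\end{equation}
In particular, if $\M$ is connected, then $W_p(\rho_1^\eps,\nu^\star)\asymp\eps$ for every $1\le p<\infty$.
\end{theorem}

The lower bound on $\rho_0$ is automatic for a nondegenerate Gaussian source. The proof is in Section~\ref{sub:law}.

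\subsection{Optimal paths and semiconcavity}

This subsection collects standard facts, with constants that are uniform in $\eps$. The Hamiltonian system of the problem is
\begin{equation}\label{eq:ham}
\dot X_t=b(X_t,t)-\lambda_t^{-1}P_t,\qquad\dot P_t=-Db(X_t,t)^\top P_t.
\end{equation}
It does not involve $\eps$. Its solutions exist on $[0,1]$ and satisfy $|P_t|\le C|P_s|$ for all $s,t$. Two solutions bounded by $CR$ satisfy
\begin{equation}\label{eq:gronwall}
|X_t-X_t'|+|P_t-P_t'|\le C_R\bigl(|X_s-X_s'|+|P_s-P_s'|\bigr),\qquad s,t\in[0,1].
\end{equation}
Under Assumption~\ref{ass:tails}(b), the vector field in \eqref{eq:ham} is $CR$-Lipschitz on the relevant set, so this constant is at most $Ce^{CR}$.

\begin{lemma}[Optimality conditions and semiconcavity]\label{lem:basic}
Let $\eps\ge0$ and $x\in\R^d$.
\begin{enumerate}
\item An $\eps$-path from $x$ exists. For any such path, $X$ and $P_t=-\lambda_ta_t$ solve \eqref{eq:ham}, and there is a multiplier $\mu\in\R^r$ with
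\begin{equation}\label{eq:trans}
P_1=Dh(X_1)^\top\mu,\qquad h(X_1)=\eps\mu.
\end{equation}
Moreover $\sup_t|P_t|^2\le CV_0(x)\le C(1+|x|)^2$ and $\sup_t|X_t|\le C(1+|x|)$.
\item If $x$ and $x+\xi$ lie in $B_R$, then
\begin{equation}\label{eq:semi}
V_\eps(x+\xi)\le V_\eps(x)+P_0\cdot\xi+C_R|\xi|^2.
\end{equation}
Consequently $V_\eps$ is $C_R$-Lipschitz and $V_\eps-C_R|\cdot|^2$ is concave on $B_R$. If $V_\eps$ is differentiable at $x$, then the $\eps$-path from $x$ is unique and $P_0=\nabla V_\eps(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The segment from $x$ to a fixed point of $\M$ shows that $V_\eps(x)\le V_0(x)\le C(1+|x|)^2$. By Gr\"onwall's inequality, a path from $x$ has $H^1$ norm at most $C(1+|x|+\E(X)^{1/2})$. A minimizing sequence therefore has a subsequence that converges uniformly and weakly in $H^1$. Its controls converge weakly in $L^2$, so the limit is a minimizer.

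The functional $\E$ is $C^1$ on $H^1$, with derivative $-\int_0^1P_t\cdot(\dot\xi_t-Db(X_t,t)\xi_t)\dd t$ in the direction $\xi$. Variations vanishing at both ends give the equation for $P$. For variations with $\xi_0=0$ the derivative is then $-P_1\cdot\xi_1$. This gives \eqref{eq:trans}, with $\mu=h(X_1)/\eps$ if $\eps>0$, and by the Lagrange multiplier rule if $\eps=0$. Finally, $\int_0^1|P_t|^2/(2\lambda_t)\dd t=\E(X)\le V_0(x)$, and the values $|P_t|$ are mutually comparable.

(2) The path $X_t+(1-t)\xi$ starts at $x+\xi$ and has the same endpoint as $X$. Its control is $a_t+v_t+w_t$, where
\[
v_t=-\xi-(1-t)Db(X_t,t)\xi,\qquad|w_t|\le C_R|\xi|^2,\qquad|v_t+w_t|\le C|\xi|.
\]
Its energy is thus at most $\E(X)-\int_0^1P_t\cdot v_t\dd t+C_R|\xi|^2$. By \eqref{eq:ham}, $P_t\cdot v_t=\frac{\mathrm d}{\mathrm dt}[(1-t)P_t\cdot\xi]$, which proves \eqref{eq:semi}. The Lipschitz and concavity statements follow at once. At a point of differentiability, \eqref{eq:semi} forces $P_0=\nabla V_\eps(x)$, and $(x,P_0)$ determines the solution of \eqref{eq:ham}.
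\end{proof}

Part (1) does not use the Lipschitz continuity of $Db$, and its constants depend only on $b$, $\lambda$ and one point of $\M$.

\begin{lemma}[Control of the multiplier]\label{lem:mult}
For $R\ge1$ there is $\eps_R=1/C_R\in(0,1]$ such that, if $0\le\eps\le\eps_R$, any two $\eps$-paths from points $x,x'\in B_R$ satisfy
\begin{equation}\label{eq:mult}
|\mu|\le C_R,\qquad|\mu-\mu'|\le C_R\bigl(|x-x'|+|P_0-P_0'|\bigr).
\end{equation}
For every $\eps\ge0$, every $\eps$-path from $B_R$ satisfies
\begin{equation}\label{eq:dist}
\dist(X_1,\M)\le C_R\,\eps.
\end{equation}
\end{lemma}

\begin{proof}
All the endpoints lie in a ball $B_{R'}$ with $R'=CR$. Choose $A=C_R$ such that $|h|+\sigma_h\ge2/A$ on the closure of $B_{R'+1}$. Since $|h(X_1)|^2\le2\eps V_0(x)\le CR^2\eps$, we can choose $\eps_R$ so that $|h(X_1)|\le1/A$, and hence $\sigma_h(X_1)\ge1/A$, whenever $\eps\le\eps_R$. Then $|\mu|\le A|P_1|\le C_R$. The identity
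\[
Dh(X_1)^\top(\mu-\mu')=P_1-P_1'-\bigl(Dh(X_1)-Dh(X_1')\bigr)^\top\mu'
\]
and \eqref{eq:gronwall} give the second bound in \eqref{eq:mult}.

For $\eps\le\eps_R$, solve $\dot z_t=-[Dh^\top(DhDh^\top)^{-1}](z_t)\,h(X_1)$ with $z_0=X_1$. Along the solution $h(z_t)=(1-t)h(X_1)$. So, while $z_t\in B_{R'+1}$ and $t\le1$, we have $\sigma_h(z_t)\ge1/A$ and $|\dot z_t|\le A|h(X_1)|\le1$. The solution therefore exists up to $t=1$, where it reaches $\M$. This gives $\dist(X_1,\M)\le A\eps|\mu|$. For $\eps>\eps_R$ we use $\dist(X_1,\M)\le CR\le CR\,\eps/\eps_R$.
\end{proof}

\subsection{Exact limit and optimal selection constant}\label{sub:limit}

We obtain convergence by compactness, and the comparison with the Euclidean projection by working in the terminal co-moving frame.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Lemma~\ref{lem:basic} and Rademacher's theorem, the $\eps$-path is unique for almost every $x$. It is a continuous function of $(x,\nabla V_\eps(x))$, and so is measurable in $x$. Since $V_\eps$ is $\rho_0$-integrable, a control solves \eqref{eq:problem} exactly when it generates this path from $\rho_0$-almost every $x$. Hence $\rho_1^\eps=(T_\eps)_\#\rho_0$.

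(1) Fix any $x$, a sequence $\eps_j\to0$, and $\eps_j$-paths $(X^j,P^j)$ from $x$. Along a subsequence $P_0^j$ converges, so $(X^j,P^j)$ converges uniformly to a solution $(X,P)$ of \eqref{eq:ham}. We have $X_1\in\M$ because $H(X_1^j)\le\eps_jV_0(x)$. Therefore
\[
V_0(x)\ge V_{\eps_j}(x)\ge\E(X^j)\longrightarrow\E(X)\ge V_0(x).
\]
Thus $X$ is a $0$-path, and
\begin{equation}\label{eq:valueconv}
V_\eps(x)\to V_0(x)\quad\text{as }\eps\to0,\ \text{for every }x.
\end{equation}
Where the $0$-path is unique, the whole sequence converges. So $G_{\eps_j}\to0$ almost everywhere, and the bound $G_\eps(x)\le C(1+|x|)$ gives convergence in $L^2(\rho_0)$.

(2) The compactness argument in Lemma~\ref{lem:basic} shows that the infimum defining $e$ is attained and that $e$ is lower semicontinuous. In particular, optimal couplings for $e$ exist. For $z\in\M$ we have $e(x,z)\ge V_0(x)$, and for almost every $x$ equality holds exactly at $z=T_0(x)$. The transport cost is therefore at least $\int V_0\dd\rho_0$, with equality exactly for $\nu=\nu^\star$.

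(3) For a path $X$ from $x$, put $Z_t=\Phi_{t\to1}(X_t)$. Then $Z_0=\Phi(x)$, $Z_1=X_1$ and $\dot Z_t=D\Phi_{t\to1}(X_t)a_t$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:displace}
|X_1-\Phi(x)|\le\int_0^1\sigma_+(t)|a_t|\dd t\le\bigl(2I_+\E(X)\bigr)^{1/2}.
\end{equation}
Conversely, given $z\in\M$, define a path from $x$ to $z$ by $Z_0=\Phi(x)$ and $\dot Z_t=\sigma_-(t)^2(z-\Phi(x))/(\lambda_tI_-)$. Its control satisfies $|a_t|\le|\dot Z_t|/\sigma_-(t)$, so its energy is at most $|z-\Phi(x)|^2/(2I_-)$. Hence every $\eps$-path has
\[
\E(X)\le V_0(x)\le\frac{\dist(\Phi(x),\M)^2}{2I_-}.
\]
With \eqref{eq:displace}, this is the first inequality in \eqref{eq:quasi}. From $\Phi_{t\to1}=\Phi\circ\Phi_{0\to t}^{-1}$ we get $c_-/c_+\le\sigma_-\le\sigma_+\le c_+/c_-$, which gives the second. Finally, integrate \eqref{eq:quasi} and note that $W_2^2(\bar\rho_1,\nu)\ge\int\dist(\cdot,\M)^2\dd\bar\rho_1$ for every $\nu$ supported on $\M$.
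\end{proof}

\subsection{A Hamilton--Jacobi equation in the penalty parameter}\label{sub:key}

We now prove the estimate on which both rate theorems rest. Fix $R\ge1$, and decrease $\eps_R$ so that \eqref{eq:mult} holds on $B_{R+2}$. By Lemma~\ref{lem:basic} there is $\Lambda=C_R$ such that, for every $s\ge0$, the function
\[
f_s(x)=\frac\Lambda2|x|^2-V_s(x)
\]
is $1$-strongly convex on $B_{R+2}$. Where it is differentiable, put $Y_s(x)=\nabla f_s(x)=\Lambda x-\nabla V_s(x)$. Strong convexity gives $|x-x'|\le|Y_s(x)-Y_s(x')|$, and hence
\begin{equation}\label{eq:minty}
|x-x'|+|\nabla V_s(x)-\nabla V_s(x')|\le C_R|Y_s(x)-Y_s(x')|.
\end{equation}
By Lemma~\ref{lem:basic} and \eqref{eq:gronwall}, almost everywhere on $B_R$,
\begin{equation}\label{eq:GY}
|Y_s|\le C_R,\qquad G_\eps\le C_R|\nabla V_\eps-\nabla V_0|=C_R|Y_\eps-Y_0|.
\end{equation}

\begin{proposition}[Transport estimate at every scale]\label{prop:key}
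Let $0<\eps\le\eps_R$. For every $\psi\in C_c^1(\R^d)$,
\begin{equation}\label{eq:key}
\int_{B_R}|\psi(Y_\eps)-\psi(Y_0)|\dd x\le C_R\,\eps\int_{\R^d}|\nabla\psi|\dd y.
\end{equation}
Consequently, for all $y_0\in\R^d$, $\eta>0$ and $s\in\{0,\eps\}$,
\begin{equation}\label{eq:local}
\int_{\{x\in B_R:\,|Y_s(x)-y_0|\le\eta\}}\min\{|Y_\eps-Y_0|,\eta\}\dd x\le C_R\,\eps\,\eta^d.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the equation.} For fixed $x$, the value $V_s(x)$ is finite and is an infimum of affine functions of $1/s$. It is therefore locally Lipschitz in $s>0$. By \eqref{eq:valueconv} and the uniform Lipschitz bound in $x$, it is jointly continuous in $(x,s)$ for $s\ge0$. If $X$ is an $s$-path from $x$, then
\[
V_{s'}(x)\le V_s(x)+\Bigl(\frac1{s'}-\frac1s\Bigr)H(X_1)\qquad\text{for all }s'>0.
\]
So $\partial_sV_s(x)=-H(X_1)/s^2=-|\mu|^2/2$ wherever this derivative exists. Where $V_s$ is differentiable in $x$, let $\mu_s(x)$ be the multiplier of the unique $s$-path, and put $K_s(x)=|\mu_s(x)|^2/2$. This function is jointly measurable, and is bounded by $C_R$ for $x\in B_{R+2}$ and $s\le\eps_R$. By Fubini's theorem, for almost every $x\in B_{R+2}$,
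\begin{equation}\label{eq:HJ}
f_s(x)=f_0(x)+\int_0^sK_u(x)\dd u,\qquad0\le s\le\eps_R.
\end{equation}
By \eqref{eq:mult} and \eqref{eq:minty}, $|K_s(x)-K_s(x')|\le C_R|Y_s(x)-Y_s(x')|$. After a Lipschitz extension, we can therefore write $K_s=F_s\circ Y_s$ almost everywhere on $B_{R+2}$, where $F_s\colon\R^d\to\R$ is $C_R$-Lipschitz uniformly in $s\in(0,\eps_R]$.

\emph{Step 2: mollification.} Let a superscript $\tau\in(0,1)$ denote convolution in $x$ with a smooth probability density supported in $B_\tau$. Then $D^2f_s^\tau\succeq I$ on $B_{R+1}$. For $\tau'\in(0,1)$, almost everywhere on $B_{R+1}$,
\[
|\nabla(F_s\circ Y_s^{\tau'})|\le C_R\|D^2f_s^{\tau'}\|\le C_R\,\Delta f_s^{\tau'}.
\]
Convolve this inequality at scale $\tau$, and then let $\tau'\to0$. Since $Y_s^{\tau'}\to Y_s$ in $L^1(B_{R+1})$, we obtain $|\nabla K_s^\tau|\le C_R\Delta f_s^\tau$ on $B_R$. All eigenvalues of $DY_s^\tau=D^2f_s^\tau$ are at least $1$, so its trace is at most $d$ times its determinant. Thus
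\begin{equation}\label{eq:det}
|\nabla K_s^\tau|\le C_R\det DY_s^\tau\qquad\text{on }B_R.
\end{equation}

\emph{Step 3: change of variables.} By \eqref{eq:HJ}, $Y_s^\tau=Y_0^\tau+\int_0^s\nabla K_u^\tau\dd u$ on $B_R$. Each $Y_s^\tau$ is injective on $B_R$, being the gradient of a strongly convex function. The chain rule in $s$ and \eqref{eq:det} give
\[
\int_{B_R}|\psi(Y_\eps^\tau)-\psi(Y_0^\tau)|\dd x
\le C_R\int_0^\eps\!\!\int_{B_R}|\nabla\psi|(Y_s^\tau)\det DY_s^\tau\dd x\dd s
\le C_R\,\eps\int_{\R^d}|\nabla\psi|\dd y.
\]
Letting $\tau\to0$ proves \eqref{eq:key}.

\emph{Step 4: localization.} Fix $\chi\in C_c^1(\R^d;[0,1])$ with $\chi=1$ on $B_1$, and put $\Psi(y)=(\chi(y),\chi(y)y)\in\R^{1+d}$. We claim that
\[
|\Psi(y')-\Psi(y)|\ge\tfrac14\min\{|y'-y|,1\}\qquad\text{if }|y|\le1,\ y'\in\R^d.
\]
If $\chi(y')\le\frac12$, this follows from the first component. Otherwise it follows from the identity $\chi(y')(y'-y)=(\chi(y')y'-y)+(1-\chi(y'))y$. Now apply \eqref{eq:key} to the components of $\eta\Psi((\cdot-y_0)/\eta)$. Their gradients have $L^1$ norm at most $C\eta^d$, and \eqref{eq:local} follows.
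\end{proof}

\subsection{Convergence rate of trajectories and controls}\label{sub:paths}

For Theorem~\ref{thm:paths} we need Proposition~\ref{prop:key} only at the largest scale.

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Take $y_0=0$ and a sufficiently large $\eta=C_R$ in \eqref{eq:local}. By \eqref{eq:GY},
\begin{equation}\label{eq:L1}
\int_{B_R}G_\eps\dd x\le C_R\,\eps
\end{equation}
for $\eps\le\eps_R$. Since $G_\eps\le CR$ on $B_R$ and $1/\eps_R=C_R$, the same bound holds for $\eps>\eps_R$. It follows that $\int_{B_R}G_\eps^p\dd x\le C_R\eps$, and \eqref{eq:sum} gives $\int G_\eps^p\dd\rho_0\le C\eps$. The coupling $(T_\eps,T_0)_\#\rho_0$ gives $W_p(\rho_1^\eps,\nu^\star)\le\|G_\eps\|_{L^p(\rho_0)}$.

For the lower bound, fix $R$ with $\rho_0(B_R)>0$. For an $\eps$-path from $x\in B_R$, \eqref{eq:displace} and \eqref{eq:trans} give
\[
|X_1-\Phi(x)|\le C|P_1|\le C_R\frac{|h(X_1)|}\eps\le C_R\frac{\dist(X_1,\M)}\eps.
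\]
Hence $\eps\dist(\Phi(x),\M)\le C_R\dist(T_\eps(x),\M)$ for $\eps\le1$. Since $\nu^\star$ is supported on $\M$,
\[
W_p(\rho_1^\eps,\nu^\star)\ge\int\dist(T_\eps,\M)\dd\rho_0\ge\frac{\eps}{C_R}\int_{B_R}\dist(\Phi,\M)\dd\rho_0.
\]
The last integral is positive because $\Phi^{-1}(\M)$ is closed and has Lebesgue measure zero.
\end{proof}

\subsection{Exact order of convergence of the terminal law}\label{sub:law}

The proof of Theorem~\ref{thm:main} needs two further lemmas. The first localizes \eqref{eq:L1} according to the endpoint. The second shows that $\nu^\star$ has mass everywhere on $\M$, so that mass can be passed along the manifold. Recall that $k=d-r$.

\begin{lemma}[Localization at the endpoint]\label{lem:endpoint}
For $R\ge1$, $0<\eps\le\eta$, $z\in\R^d$ and $s\in\{0,\eps\}$,
\[
\int_{\{x\in B_R:\,|T_s(x)-z|\le\eta\}}\bigl(\eps+\min\{|T_\eps-T_0|,\eta\}\bigr)\dd x\le C_R\,\eps\,\eta^k.
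\]
\end{lemma}

\begin{proof}
If $\eta\ge\eps_R$, this follows from \eqref{eq:L1}, because $1\le(\eta/\eps_R)^k$. Suppose that $\eps\le\eta<\eps_R$. By \eqref{eq:mult}, the multipliers $\mu_s(x)$, $x\in B_R$, lie in a union of at most $C_R\eta^{-r}$ cubes of side $\eta$ in $\R^r$. Split the domain of integration accordingly.

On each piece, the terminal data $(X_1,P_1)$ of the $s$-paths vary by at most $C_R\eta$, by \eqref{eq:trans}. By \eqref{eq:gronwall}, so do $x$, $\nabla V_s(x)$ and $Y_s(x)$. The piece therefore has volume at most $C_R\eta^d$. Moreover, \eqref{eq:GY} and \eqref{eq:local}, used with radius $C_R\eta$, bound the integral of $\min\{|T_\eps-T_0|,\eta\}$ over the piece by $C_R\eps\eta^d$. Summing over the pieces gives $C_R\eps\eta^{d-r}$.
\end{proof}

\begin{lemma}[Lower bound on the limit law]\label{lem:lower}
Under the hypotheses of Theorem~\ref{thm:main}, $\nu^\star\ge c\vol$ on $\M$.
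\end{lemma}

\begin{proof}
For $z\in\M$ and $\mu\in\R^r$, let $\Xi(z,\mu)$ be the initial position of the solution of \eqref{eq:ham} with $(X_1,P_1)=(z,Dh(z)^\top\mu)$. We first show that $\Xi$ is bi-Lipschitz on $\M\times\{|\mu|\le\delta\}$ if $\delta\in(0,1]$ is small.

Take two such solutions, and put $\xi=X-X'$, $\zeta=P-P'$ and $\ell=|z-z'|+|\mu-\mu'|$. Since $\M$ is compact and $\sigma_h\ge c$ on $\M$, \eqref{eq:gronwall} gives $|\xi_t|+|\zeta_t|\asymp\ell$, uniformly in $t$ and $\delta$. Omitting the time argument, we have
\begin{align*}
\frac{\mathrm d}{\mathrm dt}(\xi\cdot\zeta)
&=-\frac{|\zeta|^2}{\lambda}+P\cdot\bigl(b(X)-b(X')-Db(X)\xi\bigr)-P'\cdot\bigl(b(X)-b(X')-Db(X')\xi\bigr)\\
&=-\frac{|\zeta|^2}{\lambda}+O(\delta\ell^2).
\end{align*}
Since $h(z)=h(z')=0$, Taylor's formula gives
\[
\xi_1\cdot\zeta_1=\mu\cdot Dh(z)(z-z')-\mu'\cdot Dh(z')(z-z')=O(\delta\ell^2).
\]
Hence $\int_0^1|\zeta_t|^2\dd t\le C(|\xi_0|\ell+\delta\ell^2)$. The first equation in \eqref{eq:ham} gives $\sup_t|\xi_t|^2\le C(|\xi_0|^2+\int_0^1|\zeta_t|^2\dd t)$. Using also $|\xi_0|\le C\ell$, we get
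\[
\ell^2\le C\int_0^1\bigl(|\xi_t|^2+|\zeta_t|^2\bigr)\dd t\le C\bigl(|\xi_0|\ell+\delta\ell^2\bigr).
\]
For small $\delta$ this yields $\ell\le C|\xi_0|$, as required.

Now let $|\mu|\le\delta'\le\delta$ and $x=\Xi(z,\mu)$. The solution defining $\Xi$ ends on $\M$, so $V_0(x)\le C\delta'^2$. By Lemma~\ref{lem:basic}, every $0$-path from $x$ has a multiplier of size at most $C\delta'$. Choose $\delta'$ so that $C\delta'\le\delta$. By injectivity of $\Xi$, that path is the solution we started with, and $T_0(x)=z$. Also $|x-\Phi^{-1}(z)|\le C\delta'$, so $\rho_0(x)\ge c$ if $\delta'$ is small. For Borel $A\subseteq\M$ we conclude that
\[
\nu^\star(A)\ge\rho_0\bigl(\Xi(A\times\{|\mu|\le\delta'\})\bigr)\ge c\vol(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $S_s=\pi\circ T_s$, so that $S_0=T_0$.

\emph{Step 1: the bound on $m_\eps$ and the lower bound.} For $y\in\R^d$ and $z\in\M$ we have $|\pi(y)-z|\le2|y-z|$. Distinct components of $\M$ are a positive distance apart. Under any coupling $(y,z)$ of $\rho_1^\eps$ and $\nu^\star$, the points $\pi(y)$ and $z$ lie in different components with probability at least $m_\eps/2$. Therefore $W_p^p(\rho_1^\eps,\nu^\star)\ge c\,m_\eps$. Together with Theorem~\ref{thm:paths}, this proves $m_\eps\le C\eps$ and the lower bound in \eqref{eq:main}.

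The upper bound for $p=1$ is contained in Theorem~\ref{thm:paths}. By \eqref{eq:dist} and \eqref{eq:sum},
\begin{equation}\label{eq:proj}
W_p(\rho_1^\eps,\pi_\#\rho_1^\eps)\le C\eps.
\end{equation}
If $k=0$, the components are points, so $W_p^p(\pi_\#\rho_1^\eps,\nu^\star)\le Cm_\eps$ and we are done. From now on $k\ge1$, $p>1$ and $q=p/(p-1)$.

\emph{Step 2: smoothing at scale $\eps$.} For $z\in\M$, let $\M(z,\eta)=\{w\in\M:|w-z|<\eta\}$, and let $\langle\varphi\rangle_{z,\eta}$ be the mean of $\varphi$ over this set with respect to $\vol$. By compactness, $\vol\M(z,\eta)\asymp\min\{\eta,1\}^k$. Put $\eta_j=2^{-j}\diam\M$, and choose $J$ with $\eps\le\eta_J<2\eps$. For $s\in\{0,\eps\}$ define a probability measure $\hat\nu_s\ll\vol$ on $\M$ by
\[
\int\varphi\dd\hat\nu_s=\int\langle\varphi\rangle_{S_s(x),\eta_J}\,\rho_0(\mathrm dx).
\]
The smoothing moves mass by at most $2\eps$, and for small $\eps$ it preserves the mass of each component. The density of $\hat\nu_0$ at $w$ is $\int_{\M(w,\eta_J)}(\vol\M(z,\eta_J))^{-1}\nu^\star(\mathrm dz)$. By \eqref{eq:proj} and Lemma~\ref{lem:lower},
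\begin{equation}\label{eq:smooth}
W_p(\hat\nu_s,\rho_1^s)\le C\eps,\qquad\hat\nu_0\ge c\vol.
\end{equation}
Let $\varphi$ be Lipschitz on $\M$, and put $g=|\varphi|+|\nabla\varphi|$. In Steps 3 and 4 we prove
\begin{equation}\label{eq:dual}
\Bigl|\int\varphi\dd(\hat\nu_\eps-\hat\nu_0)\Bigr|\le C\eps\,\|g\|_{L^q(\vol)}.
\end{equation}

\emph{Step 3: decomposition into scales.} There is $\Gamma\ge1$, depending only on $\M$, such that
\begin{equation}\label{eq:poincare}
\bigl\langle|\varphi-\langle\varphi\rangle_{z,\eta}|\bigr\rangle_{z,\eta}\le C\eta\,\langle g\rangle_{z,\Gamma\eta}\qquad(z\in\M,\ \eta>0).
\end{equation}
For small $\eta$ this is the Poincar\'e inequality in a finite atlas of bi-Lipschitz charts. For the remaining $\eta$ it holds because $g\ge|\varphi|$.

For $z,z'\in\M$, let $i$ be the largest index in $\{0,\dots,J\}$ with $\eta_i\ge|z-z'|$. Then $\eta_i\le2|z-z'|+2\eps$. Use \eqref{eq:poincare} to compare the means over consecutive concentric balls, and to compare the means over $\M(z,\eta_i)$ and $\M(z',\eta_i)$ with the mean over $\M(z,2\eta_i)$. This gives
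\[
|\langle\varphi\rangle_{z,\eta_J}-\langle\varphi\rangle_{z',\eta_J}|\le C\sum_{j=i}^J\eta_j\bigl(\langle g\rangle_{z,2\Gamma\eta_j}+\langle g\rangle_{z',2\Gamma\eta_j}\bigr).
\]
Apply this with $z=S_\eps(x)$ and $z'=S_0(x)$, and call the index $i(x)$. For $s\in\{0,\eps\}$ define a measure on $\M\times\{\eta_0,\dots,\eta_J\}$ by
\[
\omega_s=\int\sum_{j=i(x)}^J\eta_j\,\delta_{(S_s(x),\eta_j)}\,\rho_0(\mathrm dx).
\]
Then
\begin{equation}\label{eq:chain}
\Bigl|\int\varphi\dd(\hat\nu_\eps-\hat\nu_0)\Bigr|\le C\sum_{s\in\{0,\eps\}}\int\langle g\rangle_{z,2\Gamma\eta}\,\omega_s(\mathrm dz,\mathrm d\eta).
\end{equation}

\emph{Step 4: a Carleson estimate.} We claim that
\begin{equation}\label{eq:carleson}
\omega_s\bigl(\M(z,\eta)\times(0,\eta]\bigr)\le C\eps\,\eta^k\qquad(z\in\M,\ \eta>0).
\end{equation}
The left side vanishes if $\eta<\eps$, so let $\eta\ge\eps$. A point $x\in B_R$ contributes only if $|S_s(x)-z|<\eta$, and then $|T_s(x)-z|\le C_R\eta$ by \eqref{eq:dist}. Its contribution is a geometric sum. Again by \eqref{eq:dist}, that sum is at most
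\[
2\min\{\eta_{i(x)},\eta\}\le C_R\bigl(\eps+\min\{|T_\eps(x)-T_0(x)|,\eta\}\bigr).
\]
Lemma~\ref{lem:endpoint}, used with radius $C_R\eta$, and \eqref{eq:sum} now give \eqref{eq:carleson}.

Let $g^*(w)$ be the supremum of the means of $g$ over all balls $\M(z,\eta)$ containing $w$. For $\theta>0$, let $U_\theta$ be the set of pairs $(z,\eta_j)$, $0\le j\le J$, with $\langle g\rangle_{z,2\Gamma\eta_j}>\theta$. Going through the radii in decreasing order, select pairs $(z^m,\eta^m)\in U_\theta$ whose balls $\M(z^m,\eta^m)$ are pairwise disjoint, taking a maximal family at each radius. The ball of any pair in $U_\theta$ meets a selected ball of at least the same radius. Hence the sets $\M(z^m,2\eta^m)\times(0,2\eta^m]$ cover $U_\theta$. On each selected ball $g^*>\theta$. By \eqref{eq:carleson},
\[
\omega_s(U_\theta)\le C\eps\sum_m(\eta^m)^k\le C\eps\vol\{g^*>\theta\}.
\]
Integrating in $\theta$ bounds the right side of \eqref{eq:chain} by $C\eps\|g^*\|_{L^1(\vol)}$. The measure $\vol$ is finite and doubling, and $q>1$. So H\"older's inequality and the Hardy--Littlewood maximal theorem give $\|g^*\|_{L^1}\le C\|g\|_{L^q}$. This proves \eqref{eq:dual}.

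\emph{Step 5: transport within components.} Correct the masses of the components by setting
\[
\tilde\nu=\hat\nu_0+\sum_{l=1}^n\bigl(\hat\nu_\eps(\M_l)-\hat\nu_0(\M_l)\bigr)\frac{\vol|_{\M_l}}{\vol(\M_l)}.
\]
The correction has total variation $m_\eps\le C\eps$. For small $\eps$, \eqref{eq:smooth} therefore shows that $\tilde\nu$ is a probability measure with $\tilde\nu\ge c\vol$, and
\begin{equation}\label{eq:correct}
W_p^p(\tilde\nu,\hat\nu_0)\le(\diam\M)^p\,m_\eps.
\end{equation}
Let $\varphi$ be Lipschitz on $\M_l$ with $\int_{\M_l}\varphi\dd\vol=0$, and extend it by zero to $\M$. By \eqref{eq:dual} and the Poincar\'e inequality on the compact connected manifold $\M_l$,
\[
\Bigl|\int_{\M_l}\varphi\dd(\hat\nu_\eps-\tilde\nu)\Bigr|=\Bigl|\int\varphi\dd(\hat\nu_\eps-\hat\nu_0)\Bigr|\le C\eps\|\nabla\varphi\|_{L^q(\vol)}\le C\eps\|\nabla\varphi\|_{L^q(\tilde\nu)}.
\]
Since $\hat\nu_\eps(\M_l)=\tilde\nu(\M_l)$, the inequality between the outer terms holds for every Lipschitz $\varphi$ on $\M_l$. Applying Lemma~\ref{lem:sobolev} on each component gives $W_p(\hat\nu_\eps,\tilde\nu)\le C\eps$. Together with \eqref{eq:smooth} and \eqref{eq:correct}, this proves the upper bound in \eqref{eq:main}.
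\end{proof}

\section{Representative examples}\label{sec:examples}

The three examples in this section test, in turn, the rates, the selection constant and the regularity of the drift. The source is the standard Gaussian unless stated otherwise.

\subsection{Sharp rates: a moving cut locus}

Take $b=0$ and $\lambda\equiv1$. Let $\phi$ be a smooth convex function on $\R$ that equals $\max\{u-1,-2(u+1)\}$ for $u\notin(-\frac12,0)$. Its zeros are $\pm1$, and its slopes there differ in magnitude.

\begin{proposition}[Attainment of the rates]\label{prop:rates}
Let $1\le p<\infty$. As $\eps\to0$, the following hold.
\begin{enumerate}
\item If $d=1$ and $h=\phi$, then $W_p(\rho_1^\eps,\nu^\star)\asymp\eps^{1/p}$.
\item If $d=2$ and $h(z)=\phi(z_1)+(|z_2|-3)_+^4$, then $\M$ is connected and
\[
\|T_\eps-T_0\|_{L^p(\rho_0)}\asymp\eps^{1/p},\qquad W_p(\rho_1^\eps,\nu^\star)\asymp\eps.
\]
\item If in (2) the source is uniform on $[-1,1]^2$, then $W_p(\rho_1^\eps,\nu^\star)\asymp\eps^{1/p}$. Thus the lower bound on $\rho_0$ in Theorem~\ref{thm:main} cannot be omitted.
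\end{enumerate}
\end{proposition}

\begin{proof}
In each case $h$ is convex and coercive, has a negative minimum, and has polynomially bounded second derivatives. So Assumptions~\ref{ass:flow}--\ref{ass:tails} hold. The endpoint $T_\eps(x)$ minimizes $\frac12|z-x|^2+H(z)/\eps$, and \eqref{eq:quasi} reads $|T_\eps(x)-x|\le\dist(x,\M)$.

(1) If $|x|>1$, the last inequality shows that $\pi(T_\eps(x))=T_0(x)$. If $|x|\le1$ and $\eps$ is small, then $T_\eps(x)$ is within $C\eps$ of $\pm1$, where $\phi$ is affine. Minimizing the two quadratics gives
\[
V_\eps(x)=\min\Bigl\{\frac{(1-x)^2}{2(1+\eps)},\ \frac{(1+x)^2}{2(1+\eps/4)}\Bigr\}.
\]
The first term, which corresponds to an endpoint near $1$, is the smaller one exactly when $x>x_\eps$, where $x_\eps=-\frac3{16}\eps+O(\eps^2)$. So the points of $(x_\eps,0)$ are sent near $1$ by $T_\eps$ and to $-1$ by $T_0$, and almost no other point changes side. Hence $m_\eps\asymp\eps$, and Theorem~\ref{thm:main} applies.

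(2) The set $\M$ is the boundary of a planar convex body, so Theorem~\ref{thm:main} gives the second estimate. For $x\in[-1,1]^2$ we have $\dist(x,\M)\le1$, so the endpoint lies in $\{|z_2|\le2\}$. There $h(z)=\phi(z_1)$, and the problem reduces to (1). Hence $|T_\eps-T_0|\ge1$ on $(x_\eps,0)\times[-1,1]$. With Theorem~\ref{thm:paths}, this gives the first estimate.

(3) Both laws are now carried by the $C\eps$-neighborhood of the two segments $\{\pm1\}\times[-1,1]$. The masses they give to $\{z_1>0\}$ differ by $|x_\eps|/2$. So $W_p^p\ge c\eps$, and Theorem~\ref{thm:paths} gives the reverse bound.
\end{proof}

\subsection{Sharp selection constant: an anisotropic linear flow}

A flow that makes one direction cheap to control can send samples to the far end of an ellipse.

\begin{proposition}[Optimality of $\kappa^2$]
Let $0<c_-\le1\le c_+$ and $1<\ell<\kappa=(c_+/c_-)^2$, and let $\lambda$ be any continuous positive schedule. There are a smooth linear drift on $\R^2$ with flow bounds $c_\pm$ and an ellipse $\M$ such that
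\[
W_2^2(\bar\rho_1,\nu^\star)>\ell^2\inf_{\supp\nu\subseteq\M}W_2^2(\bar\rho_1,\nu).
\]
\end{proposition}

\begin{proof}
Let $A_t$ be a smooth curve of diagonal matrices with diagonal entries in $[c_-,c_+]$, such that $A_0=I$, $A_t=\operatorname{diag}(c_-,c_+)$ on $[\delta,1-\delta]$, and $A_1=\operatorname{diag}(c_+,c_-)$. Put $b(x,t)=\dot A_tA_t^{-1}x$. Then $X_1-A_1x=\int_0^1A_1A_t^{-1}a_t\dd t$, so
\[
e(x,z)=\sum_{i=1}^2\frac{(z-A_1x)_i^2}{2\gamma_i},\qquad\gamma_i=\int_0^1\frac{(A_1A_t^{-1})_{ii}^2}{\lambda_t}\dd t.
\]
As $\delta\to0$, $\gamma_1/\gamma_2\to\kappa^2$. Fix $\delta$ and $L$ with $\ell^2<L^2<\gamma_1/\gamma_2$, and let $h(z)=z_1^2/L^2+z_2^2-N^2$.

On the ellipse with $N=1$, the form $z_1^2/\gamma_1+z_2^2/\gamma_2$ is minimal exactly at $(\pm L,0)$. By scaling, $|T_0(x)|/N\to L$ as $N\to\infty$. The law $\bar\rho_1$ does not depend on $N$. By dominated convergence, $W_2(\bar\rho_1,\nu^\star)/N\to L$, whereas $W_2(\bar\rho_1,\pi_\#\bar\rho_1)/N\to1$. Any large $N$ has the required property.
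\end{proof}

\subsection{Sharp regularity: branching of optimal paths}

Below $C^{1,1}$, optimal paths can merge and then separate again. An arbitrarily weak asymmetry of the penalty then decides where they end. The merging is the dead core phenomenon known from reaction--diffusion equations \cite{BSS}.

\begin{proposition}[Failure of convergence below $C^{1,1}$]
Let $0<\alpha<1$, $d=2$ and $\lambda\equiv1$. There are a globally Lipschitz autonomous drift of class $C^{1,\alpha}$ and a $C^\infty$ map $h$ satisfying Assumption~\ref{ass:h} with the following property. For every choice of optimal controls, $\rho_1^\eps$ fails to converge weakly as $\eps\to0$.
\end{proposition}

\begin{proof}
Put $N=2/(1-\alpha)>2$ and $L=8N^2+3$. Let $\beta$ be the even function with $\beta(0)=0$ and $\beta'(y)=\min\{y,2\}^\alpha$ for $y\ge0$. Define
\[
b(z)=(-\beta(z_2),0),\qquad h(z)=\bigl(u+\theta(u)\tanh z_2,\ z_2^2-1\bigr),\qquad u=L-z_1.
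\]
Here $\theta$ is a smooth function with $\theta(0)=0$ and $|\theta'|\le\frac12$, to be chosen later. The component $h_1$ lies between $u/2$ and $3u/2$. Hence $\M=\{(L,\pm1)\}$, and $Dh$ is invertible at both points.

Let $X$ be an $\eps$-path from $x\in[-2,2]^2$, with endpoint $z$ and second coordinate $y_t$. Lemma~\ref{lem:basic}(1) applies, with constants independent of $\theta$. Since $|h(z)|\le C\sqrt\eps$, for small $\eps$ we have $|u|\le1$ and $\frac12\le|z_2|\le2$. By \eqref{eq:ham} and \eqref{eq:trans}, the first component of the control is a constant $v$, and
\[
\ddot y_t=v\beta'(y_t),\qquad\eps v=h_1(z)\bigl(1+\theta'(u)\tanh z_2\bigr).
\]
Moreover $v=z_1-x_1+\int_0^1\beta(y_t)\dd t\ge8N^2$, and $v\le\bar v$ for a constant $\bar v$ independent of $\theta$, $x$ and $\eps$. Since $\eps v$ lies between $u/4$ and $9u/4$,
\begin{equation}\label{eq:window}
\eps\le u\le4\bar v\,\eps.
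\end{equation}

We claim that $y$ has a zero. If not, we may assume $y>0$, since its equation is invariant under $y\mapsto-y$. Then $y$ is convex, so $y\le2$ and $\ddot y\ge8N^2y^\alpha$. The function $w_t=2|2t-1|^N$ satisfies $\ddot w\le8N^2w^\alpha$, because $N-2=N\alpha$. The difference $y-w$ is nonpositive at $t=0,1$ and positive at $t=\frac12$. At an interior maximum we would have $\ddot y-\ddot w\ge8N^2(y^\alpha-w^\alpha)>0$, which is impossible.

Reflect $y$ after one of its zeros. Since $\beta$ is even, the new path has the same energy, and it ends at $(z_1,-z_2)$. Optimality gives $H(z_1,z_2)\le H(z_1,-z_2)$. As $u>0$, this means
\begin{equation}\label{eq:sign}
\theta(u)\,z_2\le0.
\end{equation}

Choose $\eps_j\downarrow0$ so that the intervals $[\eps_j,4\bar v\eps_j]$, $j\ge1$, are disjoint. Choose smooth functions $\theta_j\ge0$ with disjoint compact supports in $(0,\infty)$, such that $\theta_j$ is positive on the $j$th interval and $\|\theta_j\|_{C^j}\le2^{-j}$. Then $\theta=\sum_j(-1)^j\theta_j$ has the properties required above. By \eqref{eq:window} and \eqref{eq:sign}, for large $j$ every $\eps_j$-path from $[-2,2]^2$ ends in the half-plane $\{(-1)^jz_2\le-\frac12\}$. The square has Gaussian mass greater than $0.9$. A weak limit would therefore give mass at least $0.9$ to each of two disjoint closed half-planes, which is impossible.
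\end{proof}

\end{document}
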